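# Conditioning and Channel Noise Multiply in Power-Constrained Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent that evaluates gradients at the iterates of a decision-maker and reports over a noisy channel with limited average power. Verma, Mitra, Ye and Gupta used this model for policy gradient in the Linear Quadratic Regulator (LQR), and optimized the power allocation of one linear encoder for smooth Polyak–Łojasiewicz objectives. We ask what the best encoder can do. With Gaussian noise, condition number $\kappa$ and $\rho=\mathrm{SNR}/(1+\mathrm{SNR})$, we show that the minimax error after $T$ transmissions decays as $\exp(-\Theta(\rho T/\kappa))$. This holds for all sufficiently large $\kappa$, in every fixed dimension $d\ge\kappa\ln(\kappa/\rho)$. The converse allows arbitrary codes, memory, randomization and feedback, and a constant-power scheme attains it. We also treat bounded noise with local regularity, as needed for LQR.

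## I. Introduction

Policy gradient for LQR converges because the cost is smooth and satisfies the Polyak–Łojasiewicz (PL) inequality on sublevel sets [2]. Verma, Mitra, Ye and Gupta [1] study what remains of this guarantee when gradients cross a noisy channel. Their agent sends a scaled copy of each gradient, and they choose the scales to minimize an error bound, which decays as $1/T$. This leaves open the limit imposed by the channel itself.

Two obstacles are known. Without noise, the error on smooth PL functions cannot decay faster than $e^{-O(T/\kappa)}$ [8]. Over a weak Gaussian channel, even a known point can be conveyed only with squared error $e^{-\Theta(\rho T)}$, which feedback coding attains [14]. One might expect the slower of these two rates to prevail. We show that the exponents multiply. The cause is a feature of the model in [1]: the agent sees gradients only at points that the decision-maker can name.

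There are two related lines of work. The first concerns communication constraints. Tsitsiklis and Luo [5] proved a lower bound of order $d\ln(1/\epsilon)$ bits. Lin, Kostina and Hassibi [3] obtained a "slower of the two" law for quantized gradient descent, with a worker that chooses its own evaluation points. Ye, Mitra and Gupta [4] retain an exponent of order $1/\kappa$ on PL functions with $O(d)$ bits per iteration, while the converse they compare with requires only about $d/\kappa$. Jha, Mayekar and Tyagi [6] treat polynomial rates for convex problems over Gaussian channels. Lower bounds of product form are known for algorithms that must use an adversarially chosen compressor [7], but these do not apply to arbitrary codes.

The second line concerns oracle complexity. Yue, Fang and Lin [8] show that PL functions require $\Omega(\kappa\ln(1/\epsilon))$ queries, in a dimension that grows as $\epsilon\to0$. Stochastic oracles are treated in [9]. These bounds count queries and do not limit what an agent with exact gradients can encode.

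**Outline and Contributions:** Section II gives the model. In Section III-A, Theorem 1, our main result, shows that each constant-factor reduction of the error costs order $d\kappa$ nats over any channel. Theorem 2 matches this bound under a power constraint. Section III-B treats bounded noise and local regularity, and Section IV states the consequence for LQR.

**Notation:** We write $[n]=\{1,\dots,n\}$. Norms are Euclidean for vectors and spectral for Hessians. Mutual information $I(\cdot\,;\cdot)$ is in nats. The letters $C$ and $\kappa_0$ denote absolute constants, and $C$ may change between occurrences. We do not optimize them, and our $\kappa_0$ is very large.

## II. Problem Formulation

**The LQR problem:** Let $J(K)$ be the long-run average quadratic cost of a linear plant under the static feedback gain $K$. With positive definite cost matrices and disturbance covariance, $J(K)$ is finite exactly when $K$ is stabilizing. As in [1], we vectorize $K$ and work with an objective $f$ on $\mathbb R^d$, translated so that the initial point is $x_0=0$.

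**Communication Constraint:** In slot $t=0,\dots,T-1$, the decision-maker announces $x_t$. The agent observes $f(x_t)$ and $\nabla f(x_t)$ and transmits $u_t\in\mathbb R^d$. The decision-maker receives
$$g_t=u_t+n_t .$$
A *scheme* consists of arbitrary measurable rules of the following form.

- The input $u_t$ depends on the agent's observations so far, on $g_0,\dots,g_{t-1}$, and on a shared random seed.
- The iterate $x_{t+1}$ depends on $g_0,\dots,g_t$ and the seed.

The seed, the noise and the objective are independent. For every objective we require
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|u_t\|^2\le\bar\sigma_p^2. \tag{1}$$
Our algorithms satisfy (1) on every sample path and use no function values. The two noise assumptions are those of [1].

**Assumption 1.** The $n_t$ are independent, with mean zero and $\mathbb E\|n_t\|^2=\sigma_N^2$.

**Assumption 2.** Almost surely, $\|n_t\|\le\Delta$.

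**Problem considered:** Determine how fast the worst-case value of $\mathbb E[f(x_T)-f^\star]$ can decay under (1), over all schemes.

## III. Optimization Problem

**Optimization setup:** Fix $L\ge\mu>0$ and $v>0$, and put
$$\kappa=\frac L\mu,\qquad \rho=\frac{\bar\sigma_p^2}{\bar\sigma_p^2+\sigma_N^2}.$$
Let $\mathcal F$ be the class of functions $f:\mathbb R^d\to\mathbb R$ that have an $L$-Lipschitz gradient, attain a minimum $f^\star\ge f(0)-v$, and satisfy
$$\|\nabla f(x)\|^2\ge2\mu\,(f(x)-f^\star)\qquad\text{for all }x. \tag{2}$$
Gradients of such functions are bounded on sublevel sets. We impose no global bound.

### A. Global Constraints

The converse holds for any causal channel whose randomness is independent of $f$.

**Theorem 1.** Let $\kappa\ge\kappa_0$ and $d\ge\kappa\ln\kappa$. There is a probability distribution on $\mathcal F$ such that, for $f$ drawn from it and for every channel, scheme and horizon $T$,
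$$\mathbb E\ln\frac{v}{\min_{t\le T}f(x_t)-f^\star}\le C\left(1+\frac{\min\{T,\mathcal I/d\}}{\kappa}+Te^{-d/\kappa}\right),$$
where $\mathcal I=I(f;x_1,\dots,x_T)$.

The proof is in Appendices I and II. It uses randomly rotated chain functions, as in [10], which reveal one hidden direction at a time. An ordinary chain does not force accurate communication. It is nearly flat in the directions where the noise falls, so the receiver can amplify a very weak signal.

We therefore add a gate. The next direction becomes visible only at an iterate that is close, in all $d$ coordinates, to the current corner of the chain. Masking a chain away from a chosen region is also the idea behind the wall function of [11]. Finally, we nest independent copies of the gated chain in shrinking balls, so that one dimension serves for all horizons.

For the matching scheme, let $\mathtt{dec}(g)$ be the projection of $\rho g/\bar\sigma_p$ onto the unit ball.

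**Algorithm 1 (constant power).** Set $x=0$, $s=v$ and $\alpha=2^{-8}$. Repeat the following round, which takes two slots.

1. The agent transmits $\bar\sigma_pe$, where $e=\nabla f(x)/\|\nabla f(x)\|$, or any unit vector if the gradient vanishes. Call the output $g$.
2. The agent sets $\varsigma=1$ if $\|\nabla f(x)\|^2\ge\mu s$ and $\varsigma=-1$ otherwise. It transmits $(\varsigma\bar\sigma_p,0,\dots,0)$. Call the output $g'$.
3. The decision-maker computes and announces
$$x^+=x-\frac{\alpha\sqrt{\mu s}}{L}\,\mathtt{dec}(g),\qquad s^+=s\Big(1+\frac{\alpha}{2\kappa}\,\mathtt{dec}(g')_1\Big).$$

The scale $s$ acts like the range of a zooming quantizer [12]. Rates of the form below are familiar for stochastic gradients with multiplicative noise [15]. Here the noise is additive, so the scale must cross the channel too.

**Theorem 2.**

(a) Under Assumption 1, for every $d$, $\kappa$, $T$ and $f\in\mathcal F$, Algorithm 1 satisfies
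$$\mathbb E[f(x_T)-f^\star]\le v\left(1-2^{-12}\rho/\kappa\right)^{\lfloor T/2\rfloor}.$$

(b) Let $n_t\sim N(0,\sigma_N^2I_d/d)$ be independent, $\kappa\ge\kappa_0$ and $d\ge\kappa\ln(\kappa/\rho)$. For every $T$, every scheme satisfying (1) has
$$\sup_{f\in\mathcal F}\mathbb E[f(x_T)-f^\star]\ge v\exp\big(-C(1+\rho T/\kappa)\big).$$

The proof is in Appendix III.

**Discussion:** In the setting of part (b), no power allocation or code improves the exponent of Algorithm 1 by more than a constant factor. When $\bar\sigma_p\le\sigma_N$, the budget $T\bar\sigma_p^2$ needed for a small error $\epsilon$ is
$$\Theta\big(\sigma_N^2\,\kappa\ln(v/\epsilon)\big).$$
For comparison, the global bound of [1], with gradient bound $G$, calls for a budget of order $\sigma_N^2\kappa G^2/(\mu\epsilon)$.

The product $\rho/\kappa$ is due to where gradients are evaluated. Suppose the agent could choose its own evaluation points, as in [3]. It could run gradient descent with step $1/L$ for half the horizon, reaching a point $\hat x$ with $\|\hat x\|\le2\kappa\sqrt{2v/L}$. It could then run Algorithm 1 on $\frac L2\|x-\hat x\|^2$, whose condition number is one. Since
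$$f(x)-f^\star\le2(f(\hat x)-f^\star)+L\|x-\hat x\|^2,$$
this achieves an exponent of order $\min\{1/\kappa,\rho\}$. At $\rho=1/\kappa$, evaluating only at the announced iterates thus costs a factor of order $\kappa$.

Theorem 1 also covers a link carrying $B$ bits per iteration, for which $\mathcal I\le TB\ln2$. For large $\kappa$ and $d\ge2\kappa\ln\kappa$, an exponent of order $1/\kappa$ requires $B=\Omega(d)$. The bit rate in [4, Theorem 3.8] is therefore optimal up to a constant.

### B. Locally Constrained Objectives

Let $\mathcal X=\{x:f(x)\le f^\star+v\}$. Following [1], call $f$ *$(L,D)$-smooth over $\mathcal X$* if $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ whenever $x\in\mathcal X$ and $\|y-x\|\le D$.

Let $\mathcal F_{\rm loc}\supseteq\mathcal F$ consist of the functions with this property for which $0\in\mathcal X$ and (2) holds on $\mathcal X$. We assume $LD\ge\sqrt{\mu v}$, which can be arranged by enlarging $L$. Put
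$$\rho_\Delta=\min\{1,\ \bar\sigma_p^2/(16\Delta^2)\}.$$
The following is normalized descent with geometric step lengths, a classical device [13].

**Algorithm 2 (pulses).** In slots $t<\lfloor\rho_\Delta T\rfloor$, transmit $4\Delta$ times the unit gradient direction, and update
$$x_{t+1}=x_t-\frac{\sqrt{\mu s_t}}{4L}\cdot\frac{g_t}{4\Delta},\qquad s_t=v\Big(1-\frac1{8\kappa}\Big)^t .$$
In the remaining slots, transmit nothing and keep the iterate fixed.

**Theorem 3.**

(a) Under Assumption 2, for every $f\in\mathcal F_{\rm loc}$, Algorithm 2 almost surely keeps all iterates in $\mathcal X$ and gives
$$f(x_T)-f^\star\le v\Big(1-\frac1{8\kappa}\Big)^{\lfloor\rho_\Delta T\rfloor}.$$

(b) Let $\kappa\ge\kappa_0$ and $d\ge\kappa\ln(\kappa/\rho_\Delta)$. There is an i.i.d. zero-mean noise satisfying Assumption 2 such that, for every $T$, every scheme satisfying (1) has
$$\sup_{f\in\mathcal F}\mathbb E[f(x_T)-f^\star]\ge v\exp\big(-C(1+\rho_\Delta T/\kappa)\big).$$

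The proof is in Appendix IV. Part (b) applies even to schemes that leave $\mathcal X$.

## IV. Application to the LQR Problem

Fix $\bar J\ge4J(K^\star)$. By [1, Lemma 1], which collects results from [2], [16] and related work, there are $L,\mu,D>0$ such that $J$ is $(L,D)$-smooth and satisfies (2) on $\{K:J(K)\le\bar J\}$. Take $v=\bar J/2$, and enlarge $L$ if needed so that $L\ge\mu$ and $LD\ge\sqrt{\mu v}$.

**Corollary 1.** Suppose that $J(K_0)\le\bar J/2$ and Assumption 2 holds. Almost surely, every gain produced by Algorithm 2 is stabilizing, and
$$J(K_T)-J(K^\star)\le\frac{\bar J}2\Big(1-\frac\mu{8L}\Big)^{\lfloor\rho_\Delta T\rfloor}.$$

*Proof.* The set $\{J\le J(K^\star)+v\}$ contains $K_0$ and lies in $\{J\le\bar J\}$. Apply Theorem 3(a). ∎

In the range of Theorem 3(b), no better order of exponent follows from smoothness and the PL inequality alone. Our hard functions are not LQR costs, so we claim no lower bound for methods that use further structure of $J$.

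## V. Conclusion

For the function class used to analyze power-constrained policy gradient, the best convergence exponent is, up to constants, the noiseless exponent multiplied by $\mathrm{SNR}/(1+\mathrm{SNR})$. The sharp constant, and the behavior in dimensions well below $\kappa\ln\kappa$, are not determined here.

## Appendix I. The Gated Chain

Let $\ell=3000$, let $m\ge8$ be even, and put $a=\ell\sqrt m$. For an orthonormal frame $W=(w_1,\dots,w_m)$ in $\mathbb R^d$, write $y_j=\langle w_j,x\rangle$. Define the *corners* $q_j=\ell(w_1+\dots+w_j)$, with $q_0=0$.

**Lemma 1.** There are an absolute constant $L_0\ge32$ and $C^\infty$ functions $F_W$, with $\|\nabla^2F_W\|\le L_0$, that have the following properties.

(a) Everywhere, $-a^2\le F_W(x)\le\frac12\|x\|^2+24$. Moreover,
$$F_W(x)=\begin{cases}\frac12\|x\|^2&\text{if }\|x\|\ge14a,\\[2pt] \frac12\|x-q_m\|^2-a^2&\text{if }\|x-q_m\|\le a/8.\end{cases}$$

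(b) If $\|x-q_m\|\ge1$, then $\|\nabla F_W(x)\|\ge1$.

(c) Let $0\le j\le m/2$. If $|y_i|<1/2$ for all $i>j$, then $\|x-q_m\|>a/2$. On the open set where also $\|x-q_j\|>\ell/3$, the function $F_W$ equals a smooth function $F^{(j)}$ determined by $w_1,\dots,w_j$ alone.

*Proof.* **Construction.** Fix two $C^\infty$ functions on $\mathbb R$.

- The function $\omega$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\omega'|\le2$.
- The function $b$ has $-4\le b'\le0$, with $b'=-4$ on $[-2,2]$ and $b'=0$ outside $[-3,3]$. It vanishes on $[3,\infty)$, so $0\le b\le24$.

Let $S(t)=\int_{-\infty}^t(1-\omega)$ and $r=300$. Define
$$H(x)=\tfrac12\|x\|^2-\ell\sum_jS(y_j),\qquad \pi(x)=x-\sum_j\big(1-\omega(2y_j)\big)y_jw_j .$$
The map $\pi$ keeps coordinates $y_j\le1/2$ and erases coordinates $y_j\ge1$. Its Jacobian has norm at most $4$. Comparing coordinates, and using $0\le S(t)\le|t|$, gives
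$$\|\pi(x)\|\le\|\nabla H(x)\|,\qquad H(x)\ge\tfrac12\|x\|^2-a\|x\|\ge-\tfrac12a^2. \tag{3}$$

With $\delta_j=(\sum_{i<j}(y_i-\ell)^2)^{1/2}$, define the cutoffs
$$\phi_j=\omega(\delta_j/r),\qquad \theta=\omega(8\|x-q_m\|/a),$$
$$\chi=1-\big[1-\omega(\|\pi(x)\|/r)\big]\big[1-\omega(4\|x-q_m\|/a)\big].$$
The function $\chi$ is the gate. Set
$$\begin{aligned}
F_1&=H+\chi\sum_j\phi_j\,b(y_j),\\
F_2&=(1-\theta)F_1+\theta\big(\tfrac12\|x-q_m\|^2-a^2\big),\\
F_W&=\tfrac12\|x\|^2+\omega\big(\|x\|/(7a)\big)\big(F_2-\tfrac12\|x\|^2\big).
\end{aligned}$$

**Smoothness.** The support of $\phi_jb(y_j)$ lies in the closed set where $y_j\le3$ and $y_i\ge\ell-2r$ for all $i<j$. These sets are disjoint, so near any point at most one summand is nonzero.

The functions $\phi_j$, $b(y_j)$ and $\chi$ have values, gradients and Hessians bounded by absolute constants. For $\chi$, this uses that $\pi$ acts coordinatewise, with bounded first and second derivatives. Also $\|\nabla^2H\|\le1+2\ell$. Hence $\|\nabla^2F_1\|\le C$.

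The two remaining cutoffs have gradients $O(1/a)$ and Hessians $O(1/a^2)$. On their supports they multiply functions with values $O(a^2)$, gradients $O(a)$ and Hessians $O(1)$. This gives $L_0$.

**Part (a).** On the support of $\theta$, (3) gives
$$\tfrac12\|x-q_m\|^2-a^2<-\tfrac12a^2\le F_1. \tag{4}$$
Thus $-a^2\le F_2\le F_1\le\frac12\|x\|^2+24$ everywhere, and (a) follows from the definitions.

**Part (b).** We have $\|\nabla\phi_j\|\le2/r$ and $\|\nabla\chi\|\le8/r+8/a\le9/r$. Therefore
$$\nabla F_1=\nabla H+\chi\sum_j\phi_jb'(y_j)w_j+E,\qquad\|E\|\le24\cdot11/r\le1. \tag{5}$$
In particular, $\|\nabla F_1-\nabla H\|\le5$.

For $7a\le\|x\|\le14a$, the function $F_2-\frac12\|x\|^2$ has absolute value at most $14a^2$ and gradient norm at most $a+5$. Hence $\|\nabla F_W\|\ge7a-4a-(a+5)\ge1$ there.

By (a), it remains to treat points with $\|x\|<7a$ and $\|x-q_m\|\ge a/8$, where $F_W=F_2$.

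If $\chi(x)<1$, then $\|\pi(x)\|>r$ and $\theta=0$ near $x$. By (3) and (5), $\|\nabla F_2\|\ge r-5$.

Suppose that $\chi(x)=1$. By (4) and $\omega'\le0$,
$$\nabla F_2=(1-\theta)\nabla F_1+\tilde\theta\,(x-q_m)\qquad\text{for some }\tilde\theta\ge\theta .$$
It suffices to find a unit vector $e$ whose inner products with both $\nabla F_1$ and $x-q_m$ are at least $1$. Let $j$ be the first index with $y_j\le2$.

- If there is no such index, then $\nabla H=x-q_m$. Take $e$ along $x-q_m$. Both inner products are at least $a/8-5$.
- If $\delta_j>r$, take $e=\delta_j^{-1}\sum_{i<j}(y_i-\ell)w_i$. Then $\langle\nabla H,e\rangle=\langle x-q_m,e\rangle=\delta_j$, so both are at least $r-5$.
- If $\delta_j\le r$, then $\phi_j=1$, and (5) gives $\langle\nabla F_1,w_j\rangle\le y_j+b'(y_j)+1\le-1$. Also $\langle x-q_m,w_j\rangle\le2-\ell$. Take $e=-w_j$.

**Part (c).** The hypothesis gives $\|x-q_m\|\ge(\ell-\frac12)\sqrt{m/2}>a/2$. Thus $\theta=0$ and $\chi=\omega(\|\pi(x)\|/r)$. The terms with $i>j$ in $H$ and $\pi$ vanish, and $\phi_i=0$ for $i>j+1$.

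Suppose that $\chi\phi_{j+1}\neq0$. Then $\delta_{j+1}<2r$, so $y_i>1$ for all $i\le j$. Hence $\pi(x)$ is the component of $x$ orthogonal to $w_1,\dots,w_j$, and
$$\|x-q_j\|^2=\delta_{j+1}^2+\|\pi(x)\|^2<8r^2<(\ell/3)^2 .$$
So this term also vanishes on the stated set. We obtain $F^{(j)}$ by restricting all sums to indices at most $j$, and setting $\theta=0$ and $\chi=\omega(\|\pi(x)\|/r)$. ∎

## Appendix II. Proof of Theorem 1

Let $m$ be the largest even integer with $200L_0\ell^2m\le\kappa$. For $\kappa\ge\kappa_0$ we have $m\ge8$, $m\ge\kappa/C$ and $d\ge2m$.

We use the spherical cap bound [17, Lemma 2.2] in the following form. If $w$ is uniform on the unit sphere of a subspace of dimension at least $d/2$, $\|e\|\le1$ and $0<\epsilon<1$, then
$$\Pr(\langle w,e\rangle\ge\epsilon)\le e^{-d\epsilon^2/4}. \tag{6}$$

**Step 1: the random objective.** Draw independent uniformly distributed frames $W_0,W_1,\dots$, and let $\lambda=1/128$. Put $c_0=0$ and $c_{k+1}=c_k+\lambda^kq_m(W_k)$.

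The *level-$k$ coordinates* of $x$ are $x^{[k]}=(x-c_k)/\lambda^k$. Let $\mathcal B_k=\{x:\|x^{[k]}\|\le14a\}$. These closed balls are nested. Define
$$f_k(x)=\tfrac12\|x\|^2+\sum_{i<k}\lambda^{2i}\Big(F_{W_i}(x^{[i]})-\tfrac12\|x^{[i]}\|^2\Big),\qquad f=\lim_{k\to\infty}f_k .$$
The $i$th summand is supported in $\mathcal B_i$, so $f=f_k$ outside $\mathcal B_k$. Since $14\lambda<1/8$, Lemma 1(a) and induction give
$$f_{k+1}(x)=\lambda^{2k}F_{W_k}(x^{[k]})-a^2\sum_{i<k}\lambda^{2i}\quad\text{on a neighborhood of }\mathcal B_k. \tag{7}$$
Each $f_k$ is therefore $L_0$-smooth. The functions and their gradients converge uniformly, so $f$ is $L_0$-smooth.

At the common point of the balls, $f$ takes the value $f^\star=-a^2/(1-\lambda^2)$. On the shell $\mathcal B_k\setminus\mathcal B_{k+1}$, Lemma 1(a),(b) and (7) give
$$a^2\lambda^{2k+2}\le f-f^\star\le100a^2\lambda^{2k},\qquad\|\nabla f\|\ge\lambda^k. \tag{8}$$
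Outside $\mathcal B_0$, we have $a^2\le f-f^\star\le\|x\|^2=\|\nabla f\|^2$. Hence $f^\star$ is the minimum, $f$ has PL constant $1/(200a^2)$, and $f(0)-f^\star\le100a^2$.

Multiply $f$ by $v/(100a^2)$ and dilate its argument so that the smoothness constant becomes $L$. The result lies in $\mathcal F$, by the choice of $m$. This rescaling is deterministic, so we continue with the unscaled function.

Let $t_k$ be the first $t\le T$ with $x_t\in\mathcal B_k$, or $\infty$ if there is none. Let $M$ be the number of levels with $t_k<\infty$. By (8), the logarithm in Theorem 1 is at most
$$\ln100+2M\ln128. \tag{9}$$

Say that $x$ *visits* the corner $(k,j)$ if $\|x^{[k]}-q_j(W_k)\|\le\ell/3$. Let $Z$ be the number of corners $(k,j)$, with $1\le j<m/2$, visited by at least one of $x_1,\dots,x_T$.

**Step 2: passing a level requires visiting its corners.** Let $\mathcal G_k$ be generated by the seed, all channel randomness, and $W_0,\dots,W_{k-1}$. The runs on $f$ and $f_k$ agree up to the announcement of $x_{t_k}$. Thus $t_k$ and this part of the run are $\mathcal G_k$-measurable, while $W_k=(w_1,\dots,w_m)$ is independent of $\mathcal G_k$.

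On $\{t_k<\infty\}$, continue the run in a simulation, starting with the point $x_{t_k}$ and a counter $j=0$. Process each announced point as follows.

1. If it visits $(k,j)$, increase $j$ by one.
2. If it lies outside $\mathcal B_k$, answer the agent using $f_k$. Otherwise answer using (7), with $F^{(j)}$ in place of $F_{W_k}$.

Stop when $j=m/2$, when $T_0=\lceil e^{d/\kappa}\rceil$ points have been processed, or after processing $x_T$.

Call level $k$ *exceptional* if some simulated point $x\in\mathcal B_k$, announced while the counter is $j$, has $|\langle w_i,x^{[k]}\rangle|\ge1/2$ for some $i>j$.

Fix a time and a value $j$. The event that the simulation is running with counter $j$ at that time is determined by $\mathcal G_k$ and $w_1,\dots,w_j$. So is the point announced on that event. Given these data, each later $w_i$ is uniform on a sphere in a subspace of dimension $d-j$.

Apply (6) with $\epsilon=1/(28a)$, and note that $4(28a)^2\le\kappa/2$. Summing over the disjoint events indexed by $j$, and taking a union bound over times and indices $i$, gives
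$$\Pr(k\text{ is exceptional}\mid\mathcal G_k)\le2mT_0e^{-2d/\kappa}\le4m/\kappa\le\tfrac12. \tag{10}$$

Suppose level $k$ is not exceptional. After the counter is updated, the point does not visit the current corner, because consecutive corners are at distance $\ell$. By Lemma 1(c) and induction on time, the simulation agrees with the true run, and none of its points lies in $\mathcal B_{k+1}$.

If also $t_{k+1}<t_k+T_0$, the simulation must have stopped with $j=m/2$. Level $k$ then contributes $m/2-1\ge m/4$ to $Z$.

Among the levels with $t_k<\infty$, at most one has $t_{k+1}=\infty$. At most $T/T_0$ others have $t_{k+1}-t_k\ge T_0$. Counting the levels below any integer $N$, and using (10), we get
$$\mathbb E\min\{M,N\}\le1+\frac T{T_0}+\frac12\mathbb E\min\{M,N\}+\frac4m\mathbb EZ .$$
Letting $N\to\infty$ yields
$$\mathbb EM\le2+2Te^{-d/\kappa}+\frac8m\mathbb EZ. \tag{11}$$

**Step 3: each visit costs order $d$ nats.** For $j<m/2$ we have $\|q_j-q_m\|\ge a/\sqrt2$. Since $m\ge8$, every $x$ with $\|x^{[k]}-q_j(W_k)\|\le4\ell/3$ lies in the shell $\mathcal B_k\setminus\mathcal B_{k+1}$. Corners of one level are at least $\ell$ apart in that level's coordinates. Thus a point visits at most one of the counted corners, and $Z\le T$.

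Now fix *deterministic* points $x_1,\dots,x_T$. For $1\le j<m/2$, put
$$N_{k,j}=\#\{t\in[T]:\|x_t^{[k]}-q_{j-1}(W_k)\|\le4\ell/3\}.$$
The shells are disjoint, so $\sum_{k,j}N_{k,j}\le mT$.

Reveal the frame vectors one at a time, level by level. The number $N_{k,j}$ is known before the $j$th vector $w_j$ of $W_k$ is revealed. A point $x_t$ can visit $(k,j)$ only if it is counted in $N_{k,j}$ and the angle between $x_t^{[k]}-q_{j-1}$ and $w_j$ has cosine at least $\sqrt{8/9}$.

By (6), the indicator $Z_{k,j}$ that $(k,j)$ is visited has conditional mean at most $N_{k,j}e^{-2d/9}$. Consequently,
$$\mathbb E\big[e^{dZ_{k,j}/9}\mid\text{earlier vectors}\big]\le\exp\big(N_{k,j}e^{-d/9}\big).$$
The partial products of $\exp(dZ_{k,j}/9-N_{k,j}e^{-d/9})$ thus form a supermartingale. It follows that
$$\mathbb Ee^{dZ/9}\le\exp\big(mTe^{-d/9}\big). \tag{12}$$

Let $P$ be the joint law of the frames and the actual iterates, and let $Q$ be the product of these two marginals. Inequality (12) holds under $Q$. The iterates depend on the frames only through $f$, so $\mathrm{KL}(P\|Q)=\mathcal I$.

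The Donsker–Varadhan inequality states that $\mathbb E_PU\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^U$ for bounded $U$. With $U=dZ/9$, it gives
$$\mathbb EZ\le\frac9d\big(\mathcal I+mTe^{-d/9}\big).$$
Combine this with $Z\le T$, (9), (11) and $m\ge\kappa/C$. Since $e^{-d/9}\le e^{-d/\kappa}$, the theorem follows. ∎

## Appendix III. Proof of Theorem 2

**Part (a).** Suppose $\bar\sigma_pe$ is sent, with $\|e\|=1$, and let $Y=\rho g/\bar\sigma_p$. Then $\mathbb EY=\rho e$ and $\mathbb E\|Y\|^2=\rho$. Projection moves $Y$ by $(\|Y\|-1)_+\le\|Y\|^2/4$. Therefore
$$\|\mathtt{dec}(g)\|\le1,\qquad\mathbb E\|\mathtt{dec}(g)\|^2\le\rho,\qquad\|\mathbb E\,\mathtt{dec}(g)-\rho e\|\le\rho/4. \tag{13}$$

Condition on the past at the start of a round, and write
$$z=f(x)-f^\star,\qquad w=\frac zs,\qquad\gamma=\frac{\|\nabla f(x)\|}{\sqrt{\mu s}},\qquad h=\frac\rho\kappa,\qquad\Phi=\frac{(z+s)^2}{s}.$$
The PL inequality and smoothness give $2w\le\gamma^2\le2\kappa w$. Smoothness also gives $0\le z^+/s\le w+\xi$, where
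$$\xi=-\frac{\alpha\gamma}\kappa\langle e,\mathtt{dec}(g)\rangle+\frac{\alpha^2}{2\kappa}\|\mathtt{dec}(g)\|^2 .$$
Write $s^+=s(1+\zeta)$, so that $|\zeta|\le1/3$. By (13),
$$\mathbb E\xi\le h\big(-\tfrac34\alpha\gamma+\tfrac12\alpha^2\big),\qquad\mathbb E\xi^2\le4h\alpha^2(1+w),$$
$$\mathbb E\zeta=\varsigma\beta h\ \text{ for some }\beta\in\big[\tfrac38\alpha,\tfrac58\alpha\big],\qquad\mathbb E\zeta^2\le\tfrac14h\alpha^2 .$$

Expanding the square gives
$$\frac{\Phi^+}{\Phi}\le\frac{(1+w+\xi+\zeta)^2}{(1+w)^2(1+\zeta)}=1+\frac{2\xi+(1-w)\zeta}{1+w}+\frac{(\xi-w\zeta)^2}{(1+w)^2(1+\zeta)} .$$
The last term is at most $3\xi^2/(1+w)^2+3\zeta^2$. Hence $\mathbb E\Phi^+\le(1+h\Lambda)\Phi$, where
$$\Lambda=\frac{-\frac32\alpha\gamma+13\alpha^2+(1-w)\varsigma\beta}{1+w}+\frac34\alpha^2 .$$

- If $\gamma\ge1$, then $\varsigma=1$. Since $13\alpha^2+2\beta\le\frac32\alpha$, we get $\Lambda\le-\beta+\frac34\alpha^2\le-\alpha/16$.
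- If $\gamma<1$, then $\varsigma=-1$ and $w<1/2$. We get $\Lambda\le14\alpha^2-\beta/3\le-\alpha/16$.

Each round thus contracts $\mathbb E\Phi$ by the factor $1-2^{-12}\rho/\kappa$. Since $\Phi\ge4z$ always and $\Phi\le4v$ initially, part (a) follows.

**Part (b).** We first bound $\mathcal I$ in a form that also covers bounded noise. Let $\varphi$ be the density of $N(0,\tau^2I_d/d)$. Suppose that the $n_t$ are independent and have this law conditioned on a symmetric set of probability $p$.

Draw $f$ as in Theorem 1. The input $u_t$ is determined by $f$, the seed and the earlier outputs. Writing $\mathsf h$ for differential entropy, data processing and the chain rule give
$$\mathcal I\le\sum_t\big(\mathsf h(g_t)-\mathsf h(n_t)\big).$$
We have $\mathsf h(g_t)\le-\mathbb E\ln\varphi(g_t)$ and $\mathsf h(n_t)=-\mathbb E\ln\varphi(n_t)+\ln p$. Also $\mathbb E\|g_t\|^2=\mathbb E\|u_t\|^2+\mathbb E\|n_t\|^2$. By (1),
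$$\mathcal I\le T\Big(\frac{d\,\bar\sigma_p^2}{2\tau^2}+\ln\frac1p\Big). \tag{14}$$

For Gaussian noise, take $\tau=\sigma_N$ and $p=1$. Then $\min\{T,\mathcal I/d\}\le2\rho T$. The condition on $d$ gives $e^{-d/\kappa}\le\rho/\kappa$. Theorem 1 and Jensen's inequality complete the proof. ∎

## Appendix IV. Proof of Theorem 3

**Part (a).** The total energy is $16\Delta^2\lfloor\rho_\Delta T\rfloor\le T\bar\sigma_p^2$. Put $z_t=f(x_t)-f^\star$. We show by induction that $z_t\le s_t$ for $t\le\lfloor\rho_\Delta T\rfloor$, which also gives $x_t\in\mathcal X$. The case $t=0$ holds by assumption.

The vector $g_t/(4\Delta)$ is within $1/4$ of the unit gradient direction. The step therefore has length at most $5\sqrt{\mu v}/(16L)\le D$, and local smoothness gives
$$z_{t+1}\le z_t-\frac{3\sqrt{\mu s_t}}{16L}\|\nabla f(x_t)\|+\frac{25s_t}{512\kappa}.$$
If $z_t\ge s_t/2$, then $\|\nabla f(x_t)\|\ge\sqrt{\mu s_t}$, so
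$$z_{t+1}\le s_t\Big(1-\frac{71}{512\kappa}\Big)\le s_{t+1}.$$
Otherwise, $z_{t+1}\le(\frac12+\frac{25}{512})s_t\le\frac78s_t\le s_{t+1}$.

**Part (b).** Let the noise be $N(0,\tau^2I_d/d)$, with $\tau=\Delta/2$, conditioned on $\|n_t\|\le\Delta$. Gaussian concentration of the norm gives $p\ge1-e^{-d/2}$. By (14),
$$\min\{T,\mathcal I/d\}\le32\rho_\Delta T+2Te^{-d/2}.$$
Since $e^{-d/2}\le e^{-d/\kappa}\le\rho_\Delta/\kappa$, Theorem 1 and Jensen's inequality give the claim. ∎
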